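\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|_{\infty}}

\title[A One-Row Proof of the Penalisation Error Estimate]{The Penalisation
Error for Discrete HJB Equations and Obstacle Problems -- A One-Row Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Witte and Reisinger showed that discrete HJB equations and HJB obstacle
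problems can be approximated by penalised equations with an error of
$O(1/\rho)$ in the penalty parameter $\rho$. Their setting is that of a compact
control set, M-matrices with strictly diagonally dominant rows, and penalty
terms whose slope on $(0,\infty)$ is bounded away from zero. We prove both
estimates at once, in a few lines, by reading the exact and the penalised
equation in the one row where the error is largest. The argument needs no bound
on the penalised solution or on its constraint violation, no inverse matrices
and no barriers, and it gives an explicit bound which is attained.\bigskip

\noindent\textit{Key Words:} HJB Equation, HJB Obstacle Problem, Penalty Method,
Error Estimate, Discrete Maximum Principle\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65M12, 65K15, 93E20
\end{abstract}

\maketitle

\section{Introduction}

The value function of a stochastic control problem typically solves a
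Hamilton-Jacobi-Bellman (HJB) equation, which becomes an obstacle problem if
the controller may also stop. An implicit monotone finite difference scheme
for such an equation requires the solution of a non-linear system at each time
step. We consider the two systems studied by Witte and Reisinger in \cite{WR}.
Minima, maxima and inequalities of vectors are meant row by row.

\begin{prob}[HJB Equation]\label{P1}
Given matrices $A_u\in\R^{N\times N}$ and vectors $b_u\in\R^N$, indexed by a
compact set $\U$, find $x\in\R^N$ with
\begin{equation}\label{hjb}
\min_{u\in\U}\{A_ux-b_u\}=0.
\end{equation}
\end{prob}

\begin{prob}[HJB Obstacle Problem]\label{P2}
Given also $\tilde A\in\R^{N\times N}$ and $\tilde b\in\R^N$, find $x\in\R^N$
with
\begin{equation}\label{obs}
\min\Big\{\max_{u\in\U}\{A_ux-b_u\},\,\tilde Ax-\tilde b\Big\}=0.
\end{equation}
\end{prob}

For a parameter $\rho>0$, a penalty term $\Pi$ and an arbitrary fixed control
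$u_0\in\U$, these are approximated in \cite{WR} by
\begin{align}
A_{u_0}x-b_{u_0}-\rho\max_{u\in\U}\Pi(b_u-A_ux)&=0\label{penhjb}\\
\text{and}\qquad
\max_{u\in\U}\{A_ux-b_u\}-\rho\,\Pi(\tilde b-\tilde Ax)&=0,\label{penobs}
\end{align}
respectively. The main result of \cite{WR} (Theorems 3.7 and 5.6 there) is that
the error in the maximum norm is at most $C/\rho$, provided that the data are
continuous in $u$, the matrices are M-matrices with strictly diagonally
dominant rows, and the components of $\Pi$ have slope at least $c_{min}>0$ on
$(0,\infty)$. The constant $C$ does not depend on $\rho$, and it depends on
$\Pi$ only through $c_{min}$. Our purpose is to give a simpler proof of this
result. (In \cite{WR}, the dominance condition is printed for columns but used
for rows. Appendix \ref{App} shows that this misprint has to be corrected, and
that nothing is lost by our way of correcting it.)\bigskip

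The method goes back to \cite{FV} for American options and to \cite{WR0} for
finite control sets; see \cite{ZY} for power penalties. The proof in \cite{WR}
bounds the inverses of all matrices assembled from rows of the data, then the
penalised solutions, and then their residuals. It identifies the limit along
subsequences, and finally turns the residual bound into an error bound. This is
done once for each problem.

The shortest route we know of in the literature is the comparison argument of
Jakobsen \cite[Lemmas 2.3, 2.4 and 4.1]{J}, given for an explicit obstacle and
a linear penalty. One establishes comparison principles, bounds the violation
of the constraint by means of a barrier, shifts the penalised solution by this
amount to obtain a supersolution, and compares from both sides. Reisinger and
Zhang \cite[Sections 1 and 2]{RZ} describe the same shift as an essential step
for standard obstacle problems, and they bound the violation through an a
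priori estimate of the penalised solution.\bigskip

The arguments in \cite{J,RZ,WR0,WR} thus begin by showing that the penalised
solution is almost feasible. Our observation is that this step can be omitted,
and the barrier, the shift and the comparison principles with it. In the row
where the error is largest, the exact solution lies on the obstacle. The
penalty in this row is therefore bounded from below in terms of the error
itself, and from above by a residual of the \emph{exact} solution, which
involves neither $\rho$ nor $\Pi$. Inspecting an extremal row is, of course, the
classical device behind discrete maximum principles, and we take its
formulation \eqref{mono} from \cite[(1.2)]{RZ}; see also \cite[(S1)]{J}. What
we add is its direct use on the pair of exact and penalised solutions, and the
resulting inequality \eqref{key}.

\subsection*{Structure of this Paper}
The error estimate consists of Lemma \ref{LemMono}, Theorem \ref{Main} and
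Corollary \ref{Rate}. None of our proofs relies on a result from the papers
cited.\medskip

\paragraph{\it Section \ref{Form}}
We put Problems \ref{P1} and \ref{P2} into a common form and record the one
property of the matrices that we need. For completeness, we also prove unique
solvability.\medskip

\paragraph{\it Section \ref{Pen}}
We prove the error estimate for both problems and show that it is
sharp.\medskip

\paragraph{\it Section \ref{Iter}}
As a supplement, we recover the global convergence of the Newton-like solver
of \cite{WR} for \eqref{penhjb} with $\Pi=\max\{\cdot,0\}$.

\section{Problem Formulation}\label{Form}

We write $\one:=(1,\ldots,1)^{tr}$ and denote by $K^o_N$ the set of real
$N\times N$ matrices with non-positive off-diagonal entries and positive row
sums. These are the M-matrices with strictly diagonally dominant rows. Except
in the appendix, the following is assumed throughout.

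\begin{assumption}\label{AssA}
The set $\U$ is a non-empty compact metric space, the maps $u\mapsto A_u$ and
$u\mapsto b_u$ are continuous, and all $A_u$ and $\tilde A$ belong to $K^o_N$.
\end{assumption}

For Problem \ref{P1}, any mention of $\tilde A$ and $\tilde b$ is to be
ignored. By compactness, the given matrices have a smallest row sum $\delta>0$
and a largest $\infty$-norm $L$. We set
\begin{align*}
F(x)&:=A_{u_0}x-b_{u_0}, & G(x)&:=\min_{u\in\U}\{A_ux-b_u\}
&&\text{for Problem \ref{P1}},\\
F(x)&:=\max_{u\in\U}\{A_ux-b_u\}, & G(x)&:=\tilde Ax-\tilde b
&&\text{for Problem \ref{P2}}.
\end{align*}
As $G\le F$ in the first case, both \eqref{hjb} and \eqref{obs} read
\begin{equation}\label{exact}
\min\{F(x),G(x)\}=0.
\end{equation}

\begin{definition}[cf.\,\cite{RZ}]
A continuous map $H:\R^N\to\R^N$ is \emph{$\delta$-monotone} if, for all
$x,y\in\R^N$ and every row $i$,
\begin{equation}\label{mono}
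x_i-y_i=\max_j(x_j-y_j)\ge0
\quad\Longrightarrow\quad
H_i(x)\ge H_i(y)+\delta(x_i-y_i).
\end{equation}
\end{definition}

\begin{la}\label{LemMono}
The maps $F$, $G$ and $\min\{F,G\}$ are $\delta$-monotone.
\end{la}
\begin{proof}
Let $A=(a_{ij})$ be one of the given matrices, and let $d:=x-y$ satisfy
$d_i=\max_jd_j\ge0$. Since $a_{ij}\le0$ for $j\ne i$, we have
$(Ad)_i\ge d_i\sum_ja_{ij}\ge\delta d_i$. Thus each of the given affine maps
satisfies \eqref{mono} and is $L$-Lipschitz. Both properties pass to minima
and maxima.
\end{proof}

The next lemma provides the solutions, but plays no part in estimating their
distance. We use Perron's classical method (cf.\,\cite[Section 4]{CIL}); for a
proof of existence by mollification, see \cite[Theorem 2.5]{RZ}.

\begin{la}\label{LemEx}
Let $H$ be $\delta$-monotone.
\begin{itemize}
\item[(i)] If $H(x)\le H(y)$, then $x\le y$.
\item[(ii)] We have $\delta\norm{x-y}\le\norm{H(x)-H(y)}$ for all $x,y$.
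\item[(iii)] The map $H$ has exactly one zero.
\end{itemize}
In particular, \eqref{exact} has a unique solution $x^*$.
\end{la}
\begin{proof}
If $x-y$ has a positive maximum in row $i$, then $H_i(x)>H_i(y)$, which proves
(i). For (ii), exchange $x$ and $y$ if necessary, so that $\norm{x-y}=x_i-y_i$
for some $i$, and apply \eqref{mono}. This also gives uniqueness in (iii).

For $t:=\norm{H(0)}/\delta$, \eqref{mono} yields $H(-t\one)\le0\le H(t\one)$.
Hence the closed set $S:=\{x\ge-t\one:H(x)\le0\}$ is non-empty and, by (i),
bounded. Let $x$ maximise $\sum_jx_j$ over $S$, and suppose that $H_i(x)<0$.
Increasing $x_i$ slightly, we obtain a vector $x'$ with $H_i(x')<0$. In each
row $j\neq i$, the vector $x-x'$ attains its maximum $0$, so that
$H_j(x')\le H_j(x)\le0$. Thus $x'\in S$, contrary to the choice of $x$. It
follows that $H(x)=0$.
\end{proof}

\section{Penalising the Discrete Problems}\label{Pen}

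We admit the same penalty terms as \cite[Assumption 3.1]{WR}.

\begin{assumption}\label{AssPi}
We have $\Pi(y)=(\pi_1(y_1),\ldots,\pi_N(y_N))^{tr}$, where each
$\pi_i:\R\to\R$ is continuous and non-decreasing, vanishes on $(-\infty,0]$ and
is positive on $(0,\infty)$.
\end{assumption}

Since $\pi_i$ is non-decreasing, the maximum in \eqref{penhjb} can be moved
inside $\Pi$. Hence \eqref{penhjb} and \eqref{penobs} also have a common form.

\begin{prob}\label{P3}
For $\rho>0$, find $x_\rho\in\R^N$ with
\begin{equation}\label{pen}
F(x_\rho)=\rho\,\Pi\big(-G(x_\rho)\big).
\end{equation}
\end{prob}

The functions $s\mapsto-\pi_i(-s)$ are continuous and non-decreasing, so
$H^\rho:=F-\rho\,\Pi(-G)$ is $\delta$-monotone along with $F$ and $G$. By Lemma
\ref{LemEx}, $x_\rho$ exists and is unique. We come to the main result.

\begin{theorem}\label{Main}
Let Assumptions \ref{AssA} and \ref{AssPi} hold, and let $x^*$ and $x_\rho$
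solve \eqref{exact} and \eqref{pen}. If the error $e:=\norm{x^*-x_\rho}$ is
attained in row $i$, then
\begin{equation}\label{key}
\delta e+\rho\,\pi_i(\delta e)\le F_i(x^*).
\end{equation}
\end{theorem}
\begin{proof}
The vectors $F(x^*)$, $G(x^*)$ and $F(x_\rho)$ are non-negative, by
\eqref{exact} and \eqref{pen}. In particular, we may assume that $e>0$.

If $(x_\rho-x^*)_i=e$, then \eqref{mono} makes both $F_i(x_\rho)$ and
$G_i(x_\rho)$ positive, which \eqref{pen} forbids. Hence $(x^*-x_\rho)_i=e$,
and \eqref{mono} gives
\begin{equation*}
F_i(x^*)\ge F_i(x_\rho)+\delta e
\qquad\text{and}\qquad
G_i(x^*)\ge G_i(x_\rho)+\delta e.
\end{equation*}
The first inequality shows that $F_i(x^*)>0$, so $G_i(x^*)=0$ by \eqref{exact}.
The second then says that $-G_i(x_\rho)\ge\delta e$, so
$F_i(x_\rho)\ge\rho\,\pi_i(\delta e)$ by \eqref{pen}. Inserting this into the
first proves \eqref{key}.
\end{proof}

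\begin{cor}[Theorems 3.7 and 5.6 of \cite{WR}]\label{Rate}
In the setting of Theorem \ref{Main}, suppose that $\pi_i(s)\ge c_{min}\,s$ for
all $s\ge0$ and all $i$, where $c_{min}>0$. This holds, in particular, if each
$\pi_i$ is differentiable on $(0,\infty)$ with $\pi_i'\ge c_{min}$. Then, for
both Problems \ref{P1} and \ref{P2} and every $\rho>0$,
\begin{equation}\label{rate}
\norm{x^*-x_\rho}\le\frac{\norm{F(x^*)}}{\delta\,(1+c_{min}\,\rho)}
\le\frac{C}{\rho},
\qquad C:=\frac{\norm{F(x^*)}}{\delta\,c_{min}}.
\end{equation}
The constant $C$ is independent of $\rho$ and depends on $\Pi$ only through
$c_{min}$.
\end{cor}
\begin{proof}
The condition on $\pi_i'$ suffices by the mean value theorem, as $\pi_i(0)=0$.
Now use $\pi_i(\delta e)\ge c_{min}\,\delta e$ in \eqref{key}, and note that
$F$, $x^*$ and $\delta$ are defined without reference to $\rho$ and $\Pi$.
\end{proof}

This completes the proof of the result of \cite{WR}. We add two remarks.

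\begin{remark}[The Constant]
If $\beta$ bounds the norms of all $b_u$ and of $\tilde b$, then Lemma
\ref{LemEx}\,(ii) gives $\norm{x^*}\le\beta/\delta$. Hence
$\norm{F(x^*)}\le\beta(1+L/\delta)$, which bounds $C$ in terms of the data.

Moreover, \eqref{key} is sharp for every penalty function and every $\rho$.
Take $N=1$, $\U=[0,1]$, $u_0=1$, $A_u=\tilde A=\delta$, $\tilde b=0$ and
$b_u=-Ru$ with $R>0$. For both problems, $F(x)=\delta x+R$, $G(x)=\delta x$ and
$x^*=0$. Equation \eqref{pen} forces $x_\rho<0$ and reads
$R-\delta e=\rho\,\pi_1(\delta e)$, which is equality in \eqref{key}.
\end{remark}

\begin{remark}[Other Penalty Terms]
By \eqref{key}, an error $e\ge\epsilon>0$ is possible only if
$\rho\le\norm{F(x^*)}/\min_i\pi_i(\delta\epsilon)$. Thus $x_\rho\to x^*$ as
$\rho\to\infty$ for every $\Pi$ satisfying Assumption \ref{AssPi}, which is
\cite[Corollaries 3.6 and 5.5]{WR}. If all $\pi_i(s)\ge c\,s^{1/k}$ for
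$s\geq 0$, with $c,k>0$, then \eqref{key} gives
$e\le\delta^{-1}\big(\norm{F(x^*)}/(c\rho)\big)^k$, the familiar rate for power
penalties (cf.\,\cite{RZ,ZY}).
\end{remark}

\section{Solving the Penalised HJB Equation by Iteration}\label{Iter}

In this section, we consider Problem \ref{P1} with $\Pi=\max\{\cdot,0\}$, so
that $H^\rho=F+\rho\min\{G,0\}$. In our notation, \cite[Algorithm 4.4]{WR} is
the following.

\begin{alg}\label{Alg}
Given $x^n\in\R^N$, define an affine map $\ell^n$ row by row. If
$G_i(x^n)\ge0$, put $\ell^n_i:=F_i$. Otherwise, put
$\ell^n_i(y):=F_i(y)+\rho(A_uy-b_u)_i$, where $u$ attains the minimum in
$G_i(x^n)$. Let $x^{n+1}$ solve $\ell^n(x^{n+1})=0$.
\end{alg}

Each $\ell^n$ is $\delta$-monotone, so the iterates are well defined. Their
convergence follows from the usual argument for policy iteration
(cf.\,\cite{BMZ}).

\begin{prop}[Theorem 4.7 of \cite{WR}]
Under Assumption \ref{AssA}, the iterates of Algorithm \ref{Alg} converge to
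$x_\rho$ from every $x^0\in\R^N$.
\end{prop}
\begin{proof}
We have $H^\rho\le\ell^n$, with equality at $x^n$. For $n\ge1$, this gives
$\ell^n(x^n)=H^\rho(x^n)\le\ell^{n-1}(x^n)=0$. Lemma \ref{LemEx}\,(i), applied
to $\ell^n$ and to $H^\rho$, shows that $x^n\le x^{n+1}$ and $x^n\le x_\rho$.
Hence the sequence converges, and Lemma \ref{LemEx}\,(ii) yields
\begin{align*}
\delta\norm{x^n-x_\rho}\le\norm{H^\rho(x^n)}
&=\norm{\ell^n(x^n)-\ell^n(x^{n+1})}\\
&\le(1+\rho)L\norm{x^n-x^{n+1}}\to0.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

Under Assumptions \ref{AssA} and \ref{AssPi}, the penalisation errors of the
discrete HJB equation and of the discrete HJB obstacle problem obey the same
scalar inequality \eqref{key}, which is read off a single row. For penalty
terms growing at least linearly, it gives the $O(1/\rho)$ estimates of
\cite{WR} with an explicit constant. The proof uses only that $F$ and $G$ are
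$\delta$-monotone, so it is unaffected by further minima and maxima inside
these maps.

\appendix
\section{The Assumption on the Matrices}\label{App}

The definition of $K^o_N$ in \cite[Section 2]{WR} is printed with the column
condition $a_{ss}>\sum_{r\ne s}|a_{rs}|$. It is followed by the statement, used
throughout that paper, that $K^o_N$ is closed under replacing a row of one
member by the same row of another. This is true for row dominance and false
for column dominance. We first show that our estimate covers every class of
M-matrices with this closure property. The rescaling involved is well known in
dynamic programming (cf.\,\cite{T}).

\begin{prop}
Let $\mathcal M$ be the set of matrices whose $i$-th row is, for each $i$, the
$i$-th row of some $A_u$ or of $\tilde A$. In Assumption \ref{AssA}, replace
membership of $K^o_N$ by the condition that every matrix in $\mathcal M$ has
non-positive off-diagonal entries and a non-negative inverse. Then $x^*$ and
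$x_\rho$ still exist and are unique, and Corollary \ref{Rate} holds with some
$\delta>0$ depending only on the matrices.
\end{prop}
\begin{proof}
Let $B$ maximise $\one^{tr}B^{-1}\one$ over the compact set $\mathcal M$, and
put $w:=B^{-1}\one$, which has positive entries. Suppose that $(Aw)_i<1$ for
one of the given matrices $A$, and let $B'\in\mathcal M$ be $B$ with its $i$-th
row replaced by that of $A$. Then $\one-B'w$ is non-negative and non-zero.
Hence so is $(B')^{-1}\one-w$, contrary to the choice of $B$. Thus $Aw\ge\one$
for all the given matrices.

The substitution $x=W\xi$ with $W:=\operatorname{diag}(w)$ replaces each $A$ by
$AW\in K^o_N$, whose row sums are at least $1$, and leaves the other data
unchanged. The results of Sections \ref{Form} and \ref{Pen} apply to $\xi$, and
they give \eqref{rate} with $\delta:=1/\norm{w}$.
\end{proof}

With column dominance alone, on the other hand, the result is false.

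\begin{example}
Let $N=2$, $\U=[-\frac12,1]$, $u_0=1$ and $\Pi=\max\{\cdot,0\}$. Put
\begin{equation*}
A_ux-b_u:=\begin{pmatrix}3x_1+3\\x_2-(1+2u)x_1+u^2\end{pmatrix}
\ \text{ for }|u|\le\tfrac12,\qquad
A_1x-b_1:=\begin{pmatrix}x_1-x_2\\2x_2+2\end{pmatrix},
\end{equation*}
and interpolate linearly for $\frac12<u<1$, which does not affect minima over
$\U$. All $A_u$ are M-matrices with strictly diagonally dominant columns. The
function $q(t):=\max_{|u|\le1/2}(2ut-u^2)$ is positive for $t\ne0$ and equals
$t^2$ for $|t|\le\frac12$. Equation \eqref{hjb} holds at $x=0$ and implies
$x_1\ge x_2\ge x_1+q(x_1)$, so its only solution is $x^*=0$.

For $x_1\ge-1$, equation \eqref{penhjb} is equivalent to $x_1=x_2=t$ with
$2t+2=\rho\,q(t)$. By the intermediate value theorem, this has a root in
$(-1,0)$ for every $\rho>0$. However, any root with $|t|\le\frac12$ satisfies
$\rho t^2\ge1$. Every solution of \eqref{penhjb} therefore has
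\begin{equation*}
\norm{x^*-x_\rho}\ge\min\{\tfrac12,\rho^{-1/2}\}.
\end{equation*}
For Problem \ref{P2}, even uniqueness fails: the obstacle problem
$\min\{A_0x-b_0,A_1x-b_1\}=0$ is solved by $(t,t)$ for every $t\ge-1$.
\end{example}

\end{document}
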